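\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tG}{\tilde{G}}
\newcommand{\tT}{\tilde{T}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Preserving the identifiability of an embedded subnetwork in the presence of return paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when an Excitation and Measurement Pattern (EMP) that identifies an isolated subnetwork still identifies it inside a larger network. Mapurunga, Gevers and Bazanella stated that it does if no path leaves the subnetwork and returns to it, or if all such paths are known. We give a counterexample to the second statement, and we replace both by one graph condition that allows unknown return paths. It preserves validity for every subnetwork and for all values of the surrounding modules. It is also necessary for this property, provided no return walk that mixes known and unknown modules repeats a node. For entirely unknown surroundings, the least number of added signals that achieves the property is twice the size of a minimum cut of the return paths. For known, generic and strongly connected surroundings, one added excitation and one added measurement suffice.
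\end{abstract}

\section{Introduction}

This paper is concerned with the choice of the nodes to excite and to measure when only one part of a dynamical network is to be identified. We work in the framework of \cite{vdh}, in which nodes carry scalar signals and edges carry transfer functions, called modules. A choice of excited and measured nodes is an Excitation and Measurement Pattern (EMP). It is valid if it makes the modules generically identifiable \cite{hgb}. Valid EMPs have been characterized for trees \cite{bgh}, loops \cite{loops} and parallel paths networks \cite{mgb}, each taken in isolation.

To use these results inside a larger network, one needs conditions on the surroundings under which a valid EMP stays valid, whatever the subnetwork. Mapurunga, Gevers and Bazanella \cite[Theorem V.1]{mgb} gave two: either no path leaves the subnetwork and comes back, or all such return paths are known.

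Several other works are close to this question. Blocking parallel paths and loops by measurements goes back to \cite{dankers}. Shi, Cheng and Van den Hof \cite{shi} use disconnecting sets, and allow known modules, to identify one module or several modules that enter or leave a common node. In \cite{hma,mha} the signals entering a subnetwork are measured and treated as inputs, under informativity and identifiability assumptions on the resulting model. Local identifiability is decided by the rank test of \cite{legat}, but Hansson \cite{hansson} has shown that it does not imply global identifiability. To our knowledge, the surroundings that preserve the validity of EMPs have not been characterized.

Our first result is that the second condition of \cite{mgb} is not sufficient. A loop of four nodes with two known return paths is a counterexample.

Our main contribution is a graph condition, called shielding, which contains the first condition of \cite{mgb}, corrects the second, and allows return paths that are neither known nor identifiable. Shielding preserves validity for every subnetwork and for all values of the surrounding modules, zero included. It is necessary for this property if no return walk that mixes known and unknown modules repeats a node. In particular, it is exact for entirely known and for entirely unknown surroundings. When no signal is placed outside the subnetwork, which is the setting of \cite[Theorem V.1]{mgb}, it is exact without that restriction, and even if the surrounding modules are generic. Necessity always refers to a guarantee for all subnetworks: a particular subnetwork may remain identifiable without shielding.

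Section~\ref{sec:prel} fixes the notations. Section~\ref{sec:emb} defines the embedding problem and gives the counterexample. Section~\ref{sec:test} studies two subnetworks on which the necessity proofs rest. The main result is in Section~\ref{sec:main}, together with the least number of signals to add when the surroundings are unknown. Section~\ref{sec:gen} examines how many signals can be saved when the surrounding modules are generic.

\section{Definitions, Notations and Preliminaries}\label{sec:prel}

Consider a digraph without self-loops. A \emph{network matrix} on it is a matrix $G(z)$ of proper real rational functions with $G_{ij}=0$ unless $j\to i$ is an edge. The node signals obey
\begin{equation}
w=Gw+r,\qquad T\triangleq(I-G)^{-1}.
\end{equation}
Subscripts that are node sets denote submatrices, and $G_X\triangleq G_{XX}$. An EMP is a pair $(\cB,\cC)$ of sets of excited and measured nodes, with selection matrices $B$ and $C$. Its \emph{data} are $T_{\cC\cB}=CTB$.

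A \emph{parametrization} writes each module as a free real gain times a nonzero proper rational function, whose coefficients are fixed or are rational in further parameters. Different modules share no parameter. The \emph{static} parametrization consists of the gains alone. A property holds for \emph{almost all} modules if, for every parametrization, it holds outside a parameter set of measure zero. Since the gains are free, a nonzero polynomial in the modules, with coefficients in $\mathbb{C}(z)$, is nonzero for almost all modules.

\begin{definition}\label{def:valid}
An EMP is \textbf{valid} for a digraph if, for almost all $G$, every network matrix $\tG$ on that digraph with $I-\tG$ invertible and with the same data is equal to $G$.
\end{definition}

This is the notion used in \cite{hgb,mgb}, except that we do not use stability to exclude a competing model $\tG$. Our counterexamples are static, so they survive if stability is imposed.

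We use two known results.
\begin{itemize}
\item A valid EMP for a weakly connected digraph with at least one edge excites or measures every node \cite{bgh}.
\item For almost all static modules, the rank of $T_{X'X}$ is the maximum number of vertex-disjoint paths from $X$ to $X'$ \cite{hgb}.
\end{itemize}
Reversing all edges and exchanging excitations with measurements transposes the data. We call this \emph{duality}.

Part 1) of the next lemma is the local rank condition of \cite{legat}. Part 2) deals with competitors that are not known in advance to be invertible.

\begin{lemma}\label{lem:implicit}
Let $(\cB,\cC)$ be valid for a digraph with $\nu$ edges. For module values $x\in\mathbb{C}^\nu$, put $M(x)=C(I-G(x))^{-1}B$.
\begin{enumerate}
\item The Jacobian of $M$ has generic rank $\nu$.
\item For almost all $G$ the following holds. If $\tG$ is a network matrix and there are rational matrices $W,W'$ with
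\begin{equation}\label{eq:implicit}
(I-\tG)W=B,\qquad W'(I-\tG)=C
\end{equation}
and $CW=C(I-G)^{-1}B$, then $\tG=G$.
\end{enumerate}
\end{lemma}
\begin{proof}
If the generic rank were smaller than $\nu$, the constant rank theorem would give, for almost every real $x$, another real point with the same data. This contradicts validity for the static parametrization.

For part 2), consider the points $\tilde x\in\mathbb{C}^\nu$ at which $\det(I-G(\tilde x))=0$ and (\ref{eq:implicit}) is solvable. At such a point $CW=W'B$, so this matrix depends on $\tilde x$ only. The matrices so obtained therefore form a constructible set of dimension at most $\nu-1$. By part 1) the image of $M$ has dimension $\nu$. Hence some polynomial $\Psi$ vanishes on that set while $\Psi\circ M\not\equiv0$. For almost all $G$ we have $\Psi(C(I-G(z))^{-1}B)\not\equiv0$. This forces $\det(I-\tG(z))\not\equiv0$, and Definition~\ref{def:valid} applies.
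\end{proof}

\section{Isolated versus embedded}\label{sec:emb}

The \emph{surroundings} are a digraph on two disjoint sets, the \emph{outer nodes} $H$ and the \emph{ports} $\Pi$, in which every edge has at least one end in $H$. Each of these \emph{outer edges} is labeled known or unknown. A \emph{subnetwork} is any weakly connected digraph with at least one edge on a set $A\supseteq\Pi$ disjoint from $H$. All its modules are unknown. The full network is the union of the two digraphs.

We write $\theta$ for the outer modules. They may be zero, so the graph of the surroundings need only contain the true one. We assume throughout that they are \emph{well posed}: when $G_A$ is set to zero, all principal minors of $I-G(\infty)$ are nonzero. This is the usual assumption \cite{vdh,shi}, applied to the surroundings only. A \emph{competitor} is a network matrix $\tG$ on the full digraph, with $I-\tG$ invertible, whose outer modules are well posed and agree with $\theta$ on the known edges.

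\begin{definition}\label{def:preserve}
An EMP is \textbf{valid for the embedded subnetwork at $\theta$} if, for almost all $G_A$, every competitor with the same data has $\tG_A=G_A$.

A pair $(U,Y)$ of subsets of $H\cup\Pi$ \textbf{preserves validity at $\theta$} if, for every subnetwork and every EMP $(\cB,\cC)$ that is valid for it in isolation, $(\cB\cup U,\cC\cup Y)$ is valid for the embedded subnetwork at $\theta$.
\end{definition}

A port that the given EMP already excites or measures can be put in $U$ or $Y$ at no cost. Thus the case $U,Y\subseteq\Pi$ covers the question of \cite{mgb}, where the EMP is left unchanged.

Put $U'=U\cap H$ and $Y'=Y\cap H$. Eliminating $w_H$ gives
\begin{equation}\label{eq:red}
\begin{aligned}
w_A&=(G_A+K)w_A+r_A+L\,r_{U'},\\
w_{Y'}&=Nw_A+J\,r_{U'},
\end{aligned}
\end{equation}
where, with $R=(I-G_H)^{-1}$,
\begin{align*}
K&=G_{AH}RG_{HA}, & L&=G_{AH}R_{HU'},\\
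N&=R_{Y'H}G_{HA}, & J&=R_{Y'U'}.
\end{align*}
Rows and columns of these matrices indexed by $A\setminus\Pi$ are zero.

A \emph{return walk} is a walk $v_0\to v_1\to\dots\to v_k$, $k\ge2$, whose ends are ports and whose interior nodes lie in $H$. It is \emph{closed} if $v_0=v_k$, and it is a \emph{return path} if its interior nodes are distinct. As a power series in the modules, $K_{qp}$ is the sum of the products of the modules along the return walks from $p$ to $q$.

When $K$ is known, the proof in \cite{mgb} recovers $G_A$ as $I-T_{AA}^{-1}-K$. However, the EMP provides only a submatrix of $T_{AA}$. The next example shows that this gap cannot be closed.

\medskip
\noindent{\bf Example 1}\\
Take the loop $1\to2\to3\to4\to1$, with modules $a,b,c,d$ in this order. The EMP $\cB=\{1,3\}$, $\cC=\{2,4\}$ is valid for it in isolation \cite[Example 1]{mgb}. Add the known return paths $3\to5\to2$ and $1\to6\to4$, with total gains $k_1,k_2\neq0$. Put
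\[
X=\begin{bmatrix}a&k_1\\k_2&c\end{bmatrix},\quad
F=\begin{bmatrix}0&d\\b&0\end{bmatrix},\quad \Delta=ac-k_1k_2 .
\]
Then $T_{\cC\cB}=(I-XF)^{-1}X$, so that
\begin{equation}\label{eq:ex1}
T_{\cC\cB}^{-1}=X^{-1}-F=
\begin{bmatrix}c/\Delta&-k_1/\Delta-d\\-k_2/\Delta-b&a/\Delta\end{bmatrix}.
\end{equation}
Let $\tilde a=-k_1k_2/c$ and $\tilde c=-k_1k_2/a$. Then $\tilde\Delta=-k_1k_2\Delta/(ac)$, and the diagonal of (\ref{eq:ex1}) is unchanged. The other two entries are restored by
\[
\tilde d=d+k_1(\Delta^{-1}-\tilde\Delta^{-1}),\quad
\tilde b=b+k_2(\Delta^{-1}-\tilde\Delta^{-1}).
\]
Almost every static loop therefore shares its data with a second one. For instance, if $k_1=k_2=1$, the two choices
\[
a=c=2,\ b=d=-\tfrac13\quad\text{and}\quad a=c=-\tfrac12,\ b=d=\tfrac43
\]
both give $T_{\cC\cB}=\frac32I$. Since the formulas are rational, the ambiguity persists for stable proper modules that are uniformly close to these constants.

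\medskip
Hence condition 2 of \cite[Theorem V.1]{mgb} is not sufficient. The identity $T_{\cC\cB}^{-1}=X^{-1}-F$ also underlies Hansson's examples of networks with exactly two models \cite{hansson}. In Example 1 the second model is created by embedding an identifiable network in known surroundings.

\section{Results for two specific subnetworks}\label{sec:test}

We now construct two subnetworks that fit any surroundings. The first absorbs any uncertainty in $K$. The second turns a known entry of $K$ into a second model.

\begin{proposition}\label{prop:absorb}
Let $\theta$ and $\tilde\theta$ be static outer modules that agree on the known edges. Suppose that they give the same $L,N,J$ but different matrices $K\ne\tilde K$. Then $(U,Y)$ does not preserve validity at $\theta$.
\end{proposition}
\begin{proof}
Join every ordered pair of distinct ports by an edge. For each port $\pi$ add a node $\pi'$ and edges $\pi\to\pi'$ and $\pi'\to\pi$, with modules $a_\pi$ and $b_\pi$. Let $\Pi'$ be the set of new nodes, and take $\cB=A=\Pi\cup\Pi'$ and $\cC=\Pi$. The matrix $S=(I-G_A-K)^{-1}$ satisfies
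\begin{align*}
S_{\Pi\Pi}&=\big(I-G_\Pi-\diag(a_\pi b_\pi)-K_\Pi\big)^{-1},\\
S_{\Pi\Pi'}&=S_{\Pi\Pi}\diag(b_\pi).
\end{align*}
For $K=0$ these equations give successively the $b_\pi$, the matrix $G_\Pi$ and the $a_\pi$. So the EMP is valid in isolation.

In the embedded network, keep the $b_\pi\ne0$ and choose $\tG_\Pi$ and $\tilde a_\pi$ such that
\[
\tG_\Pi+\diag(\tilde a_\pi b_\pi)+\tilde K_\Pi=G_\Pi+\diag(a_\pi b_\pi)+K_\Pi .
\]
Then $\tG_A\neq G_A$ and $S_{\Pi A}$ is unchanged. By (\ref{eq:red}) the data depend only on $S_{\Pi A}$, $L$, $N$ and $J$, so they are unchanged too.
\end{proof}

\begin{proposition}\label{prop:quad}
Let $\theta$ be static, and let $p\ne q$ be ports such that $K_{qp}\neq0$, $q\notin U$, and row $q$ of $L$ is zero. Then $(U,Y)$ does not preserve validity at $\theta$, even if all outer edges are known.
\end{proposition}
\begin{proof}
Put $s_2=p$ and $g_2=q$, and add six nodes $s_1,f_1,f_2,g_1,t_1,t_2$. For $i,j\in\{1,2\}$, the edges and their modules are
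\begin{align*}
&g_i\to t_i:\ a_i, && s_j\to g_i:\ \alpha_{ij},\quad (i,j)\ne(2,2),\\
&s_j\to f_j:\ b_j, && f_j\to t_i:\ \beta_{ij},\\
&f_1\to g_1:\ \varepsilon, && \pi\to t_2:\ c_\pi,\quad \pi\in\Pi\setminus\{p,q\}.
\end{align*}
Excite $s_1,f_1,f_2$ and all ports except $q$. Measure $g_1,t_1,t_2$ and all ports.

Suppose first that only row $q$ of $K$ is present. By well-posedness $K_{qq}\ne1$. As $q$ is not excited, the entry $K_{qq}$ merely divides all gains entering $q$ by $1-K_{qq}$. We absorb this factor in $\alpha_{21}$ and write $k_\pi=K_{q\pi}/(1-K_{qq})$ for $\pi\ne q$. Put $\alpha_{22}=k_p$, $\varepsilon_{11}=\varepsilon$, and $\varepsilon_{ij}=0$ otherwise. The entries of the data $M'$ of $(\cB,\cC)$ that depend on $G_A$ are among
\begin{align*}
M'_{g_if_j}&=\varepsilon_{ij}, \qquad\qquad\quad M'_{g_is_j}=\alpha_{ij}+\varepsilon_{ij}b_j,\\
M'_{t_if_j}&=\beta_{ij}+a_i\varepsilon_{ij}, \qquad M'_{t_2\pi}=c_\pi+a_2k_\pi,\\
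M'_{t_is_j}&=a_i\alpha_{ij}+\beta_{ij}b_j+a_i\varepsilon_{ij}b_j .
\end{align*}
Consider a second model with $\tilde a_i=a_i+\xi_i$ and $\tilde b_j=b_j+\eta_j$. The first two lines are unchanged if and only if
\[
\tilde\alpha_{11}=\alpha_{11}-\varepsilon\eta_1,\quad
\tilde\beta_{11}=\beta_{11}-\varepsilon\xi_1,\quad
\tilde c_\pi=c_\pi-k_\pi\xi_2,
\]
and all remaining modules keep their values. The last line is then unchanged if and only if
\begin{equation}\label{eq:quad}
\begin{aligned}
\alpha_{11}\xi_1+\beta_{11}\eta_1&=\varepsilon\xi_1\eta_1, &
\alpha_{12}\xi_1+\beta_{12}\eta_2&=0,\\
\alpha_{21}\xi_2+\beta_{21}\eta_1&=0, &
k_p\xi_2+\beta_{22}\eta_2&=0.
\end{aligned}
\end{equation}

In isolation $k_p=0$. For nonzero modules, (\ref{eq:quad}) then gives successively $\eta_2=0$, $\xi_1=0$, $\eta_1=0$ and $\xi_2=0$. So the EMP is valid in isolation.

For $k_p\neq0$, put $\lambda=k_p\beta_{12}/(\alpha_{12}\beta_{22})$, $\mu=\alpha_{21}/\beta_{21}$ and
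\[
\tau=\frac{\mu\beta_{11}-\lambda\alpha_{11}}{\varepsilon\lambda\mu}.
\]
Then $(\xi_1,\xi_2,\eta_1,\eta_2)=\tau\,(\lambda,1,-\mu,-k_p/\beta_{22})$ solves (\ref{eq:quad}). Hence almost every static $G_A$ shares $M'$ with some $\tG_A\ne G_A$.

Now restore the other rows of $K$. They lead from measured to excited nodes, so they form a matrix $BFC$. In both models this multiplies the determinant of the network by $\det(I-M'F)$, which is nonzero for almost all $G_A$, and replaces $M'$ by $(I-M'F)^{-1}M'$. Finally, in (\ref{eq:red}) the input $r_A+Lr_{U'}$ is supported on $\cB$, and $Nw_A$ involves measured nodes only. So the two models also have the same data for $(\cB\cup U,\cC\cup Y)$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{definition}\label{def:shield}
A return walk $v_0\to\dots\to v_k$ is \textbf{shielded} by $(U,Y)$ if at least one of the following holds.
\begin{enumerate}
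\item[(S1)] $v_i\in U$ and $v_j\in Y$ for some $0<i\le j<k$.
\item[(S2)] $v_j\in Y$ and $v_i\in U$ for some $0\le j<i\le k$, and all edges of the walk between $v_j$ and $v_i$ are known.
\item[(S3)] The walk is closed and all its edges are known.
\end{enumerate}
\end{definition}

In (S1) an excitation comes no later than a measurement, and nothing needs to be known. In (S2) the measurement comes first, and the stretch between the two must be known. The definition is invariant under duality.

\begin{theorem}\label{thm:main}
Consider any surroundings, and let $U,Y\subseteq H\cup\Pi$.
\begin{enumerate}
\item If every return walk is shielded, then $(U,Y)$ preserves validity at every $\theta$.
\item Assume that every return walk containing both a known and an unknown edge has pairwise distinct nodes, its two ends included. If $(U,Y)$ preserves validity at every $\theta$, zero modules allowed, then every return walk is shielded.
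\end{enumerate}
\end{theorem}

The proof of part 1) builds an excitation that cancels the returning signals in the true network. The measurements then force the same cancellation in every competitor. Cancelling signals on a cut is familiar from disturbance decoupling over networks \cite{lebon}. The simplest case of (S1), one excited and measured node in parallel with one module, appears in \cite[Example 1]{shi}.

\begin{proof}
\textit{Sufficiency}: Fix $\theta$, a subnetwork, and an EMP $(\cB,\cC)$ that is valid in isolation. Put $\cU=\cB\cup U$ and $\cY=\cC\cup Y$. Shielding has three consequences for a return walk.
\begin{enumerate}
\item[(P1)] If none of $v_1,\dots,v_k$ is in $U$, the walk satisfies (S3).
\item[(P2)] If none of $v_0,\dots,v_{k-1}$ is in $Y$, the walk satisfies (S3).
\item[(P3)] If $v_\ell\to v_{\ell+1}$ is unknown, then $v_i\in U$ for some $0<i\le\ell$, or $v_j\in Y$ for some $\ell<j<k$.
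\end{enumerate}
The first two are immediate. For (P3), under (S1) either $i\le\ell$ or $\ell<i\le j$. Under (S2) the known stretch lies wholly before or wholly after the unknown edge.

\emph{Step 1: two sets of outer nodes.} Let $H_0$ be the set of nodes of $H\setminus U$ that can be reached from a port through nodes of $H\setminus U$. Let $H_1$ be the set of nodes of $H\setminus Y$ from which a port can be reached through nodes of $H\setminus Y$. By (P3),
\begin{equation}\label{eq:known}
\text{all outer edges from $A\cup H_0$ to $A\cup H_1$ are known.}
\end{equation}
For $s=0,1$ put $K^s=G_{AH_s}(I-G_{H_s})^{-1}G_{H_sA}$. The entry $K^s_{qp}$ involves only the return walks from $p$ to $q$ with interior in $H_s$. If $a\in A\setminus\cU$, then by (P1) row $a$ of $K^0$ is zero off the diagonal, and $K^0_{aa}$ depends on known modules only. If $a\in A\setminus\cY$, then by (P2) the same holds for column $a$ of $K^1$.

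Define a diagonal matrix $D$, indexed by $A$, by
\[
D_{aa}=\begin{cases}1-K^0_{aa},&a\notin\cU,\\ 1-K^1_{aa},&a\notin\cY,\\ 1,&\text{otherwise.}\end{cases}
\]
The first two cases exclude each other because $\cB\cup\cC=A$. The matrix $D$ does not depend on $G_A$, and it is the same for all competitors. Its diagonal entries are ratios of the principal minors that occur in the definition of well-posedness, so $D$ and $D^{-1}$ are proper. For almost all $G_A$, the matrices $D-G_A$ and $I-G$ are invertible.

\emph{Step 2: the excitation.} Fix $b\in\cB$, with unit vector $e_b$, and define $w$ by
\[
w_A=(D-G_A)^{-1}e_b,\qquad w_{H_0}=(I-G_{H_0})^{-1}G_{H_0A}w_A,
\]
and $w=0$ on $H\setminus H_0$. We claim that $r=(I-G)w$ is supported on $\cU$. It vanishes on $H_0$ by construction. It vanishes on $H\setminus(H_0\cup U)$, since no edge leads there from $A\cup H_0$. On $A$ we have
\[
r_A=(I-G_A-K^0)w_A=e_b+(I-D-K^0)w_A,
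\]
and the rows of $I-D-K^0$ outside $\cU$ are zero.

\emph{Step 3: the response of a competitor.} Let $\tG$ be a competitor with the same data. Put $\tilde w=(I-\tG)^{-1}r$ and $\delta=\tilde w-w$. As $r$ is supported on $\cU$, we have $\delta=0$ on $\cY$. Moreover,
\begin{equation}\label{eq:delta}
(I-\tG)\delta=(\tG-G)w .
\end{equation}
By (\ref{eq:known}), the right side is zero on $H_1$ and equals $(\tG_A-G_A)w_A$ on $A$. Every in-neighbor of a node of $A\cup H_1$ lies in $A\cup H_1\cup Y$. Hence the rows $H_1$ of (\ref{eq:delta}) give $\delta_{H_1}=(I-\tG_{H_1})^{-1}\tG_{H_1A}\delta_A$, and the rows $A$ become
\[
(I-\tG_A-\tilde K^1)\delta_A=(\tG_A-G_A)w_A .
\]
Since $\delta_A$ is supported on $A\setminus\cY$, Step 1 gives $\tilde K^1\delta_A=(I-D)\delta_A$. Adding $(D-\tG_A)w_A$ to both sides, we obtain
\[
(D-\tG_A)\tilde w_A=(D-G_A)w_A=e_b .
\]
We also have $C\tilde w_A=Cw_A$, where $B$ and $C$ now select nodes of $A$.

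\emph{Step 4: reduction to the isolated subnetwork.} Letting $b$ range over $\cB$, we find $W$ with
\[
(D-\tG_A)W=B,\qquad CW=C(D-G_A)^{-1}B .
\]
Duality exchanges $H_0$ and $H_1$ and leaves $D$ unchanged. It therefore yields $W'$ with $W'(D-\tG_A)=C$.

Put $E=D^{-1}G_A$ and $\tilde E=D^{-1}\tG_A$. Both are network matrices on the isolated subnetwork. Since $DB=BD_{\cB}$,
\begin{gather*}
(I-\tilde E)WD_{\cB}=B,\qquad W'D(I-\tilde E)=C,\\
CWD_{\cB}=C(I-E)^{-1}B .
\end{gather*}
As $D$ is fixed, a parametrization of $G_A$ gives a parametrization of $E$ with the same parameters. Lemma~\ref{lem:implicit} shows that, for almost all $G_A$, we have $\tilde E=E$ and thus $\tG_A=G_A$.

\textit{Necessity}: Take an unshielded return walk. If it has both known and unknown edges, it is a return path by assumption. Otherwise we delete the closed subwalks between repeated interior nodes. This keeps the ends, the common label of the edges and the order of the remaining nodes. In both cases we obtain an unshielded return path $v_0\to\dots\to v_k$. Let $\theta$ be $1/2$ on its edges and $0$ on all other outer edges. These modules are well posed.

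Let $i$ be the least index $i>0$ with $v_i\in U$, and $i=k$ if there is none. Let $j$ be the greatest index $j<k$ with $v_j\in Y$, and $j=0$ if there is none. Since (S1) fails, $j<i$.

Suppose that some edge between $v_j$ and $v_i$ is unknown. No interior node of the path before this edge is in $U$, and none after it is in $Y$. Changing its module to $1/4$ therefore changes $K$ but not $L$, $N$ or $J$. By Proposition~\ref{prop:absorb}, validity is not preserved at $\theta$.

Suppose now that all edges between $v_j$ and $v_i$ are known. Then $v_0\neq v_k$: by assumption, a closed path with a known edge is entirely known, and so satisfies (S3). Since (S2) fails, $v_i\notin U$ or $v_j\notin Y$. In the first case none of $v_1,\dots,v_k$ is in $U$, so $L=0$, and Proposition~\ref{prop:quad} applies with $p=v_0$ and $q=v_k$. The second case is dual.
\end{proof}

Condition 1 of \cite[Theorem V.1]{mgb} is the case of part 1) in which there is no return walk. In the setting of that theorem the converse needs neither the assumption of part 2) nor zero modules.

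\begin{corollary}\label{cor:same}
For any surroundings and any $U,Y\subseteq\Pi$, the following are equivalent.
\begin{enumerate}
\item $(U,Y)$ preserves validity at every $\theta$.
\item $(U,Y)$ preserves validity at almost all $\theta$.
\item Every edge of every return walk is known, and every return walk with distinct ends starts in $Y$ and ends in $U$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} shows that 3) implies 1), and 1) implies 2). Assume that 3) fails, and note that $L,N,J$ are empty.

If an unknown edge lies on a return walk from $p$ to $q$, its module occurs in the power series of $K_{qp}$. For almost every static $\theta$, a small change of this module changes $K$, and Proposition~\ref{prop:absorb} applies. If a return walk leads from $p$ to $q\neq p$ with $q\notin U$, then $K_{qp}\ne0$ for almost every static $\theta$, and Proposition~\ref{prop:quad} applies. The case $p\notin Y$ is dual. In all cases 2) fails.
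\end{proof}

Thus condition 2 of \cite{mgb} lacks one requirement: the known return paths between distinct nodes must run from measured to excited nodes. In Example 1 they run the other way.

Let $\kappa$ be the least number of outer nodes that meet all return walks. It is found by a minimum cut computation.

\begin{corollary}\label{cor:cost}
Let $U,Y\subseteq H\cup\Pi$.
\begin{enumerate}
\item If all outer edges are unknown, $(U,Y)$ preserves validity at every $\theta$ if and only if every return walk satisfies (S1). The minimum of $|U|+|Y|$ over these pairs is $2\kappa$.
\item If all outer edges are known, $(U,Y)$ preserves validity at every $\theta$ if and only if every return walk with distinct ends meets $U$ after its first node and meets $Y$ before its last node.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases the two parts of Theorem~\ref{thm:main} apply. In case 1) only (S1) can hold. It forces each of $U\cap H$ and $Y\cap H$ to meet all return walks, and it holds when $U=Y$ is a minimum cut. In case 2), (S1) and (S2) both imply the stated condition. Conversely, if $v_i\in U$ with $i>0$ and $v_j\in Y$ with $j<k$, then (S1) holds if $i\le j$ and (S2) holds if $j<i$.
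\end{proof}

\noindent{\bf Example 2}\\
Take the loop and the EMP of Example 1, with new surroundings. They consist of a complete digraph on $h_1,\dots,h_n$, the edge $1\to h_1$, and an edge from every $h_i$ to every node of the loop. All these edges are unknown, so neither condition of \cite{mgb} holds. The remedy proposed there is to identify the return paths, which requires a signal at each of the $n$ outer nodes \cite{bgh}. Here $\kappa=1$, and it suffices to excite and measure $h_1$, whatever $n$ is.

In \cite[Example 2]{mgb}, the only return walk of the subnetwork on $\{1,2,3,4\}$ is $4\to5\to6\to3$. The enhanced EMP given there excites node $5$ and measures node $6$. So (S1) holds, and the conclusion drawn there for that subnetwork stands.

\section{Generic surroundings}\label{sec:gen}

Corollary~\ref{cor:same} shows that genericity of $\theta$ gains nothing when no outer node is excited or measured. With signals at outer nodes and known surroundings it does help, because the effect of a signal then propagates along the graph.

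\begin{theorem}\label{thm:two}
Assume that all outer edges are known. Let $Z$ be the set of nodes that lie on a walk within $H$ from $U$ to $Y$, possibly of length zero. Let $Z^+$ consist of $Z$ and its out-neighbors, and $Z^-$ of $Z$ and its in-neighbors. If every return walk is shielded by $(U\cup Z^+,Y\cup Z^-)$, then $(U,Y)$ preserves validity at almost all $\theta$.

In particular, if the digraph induced on $H$ is strongly connected, one excitation and one measurement, at arbitrary nodes of $H$, preserve validity at almost all $\theta$.
\end{theorem}
\begin{proof}
There are countably many subnetworks and EMPs, so we may fix a subnetwork with $\nu$ edges and a valid EMP $(\cB,\cC)$.

We first work with complex numbers. Let the values $x$ of the modules of the subnetwork and $\theta$ of the outer modules be algebraically independent over $\mathbb{Q}$. Let $\tilde x\in\mathbb{C}^\nu$ be such that $\tT=(I-G(\tilde x,\theta))^{-1}$ exists. Call a pair $(\cU,\cY)$ \emph{matched} if $\cU\supseteq\cB$, $\cY\supseteq\cC$ and $\tT_{\cY\cU}=T_{\cY\cU}$.

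\emph{Claim.} Let $(\cU,\cY)$ be matched, and suppose that a walk within $H$ leads from $u\in\cU$ to $y\in\cY$. Then the pair stays matched when $y$ and its out-neighbors are added to $\cU$. Dually, it stays matched when $u$ and its in-neighbors are added to $\cY$.

The walk gives $T_{yu}\neq0$. The matrix
\[
S=T_{\cC\cB}-T_{\cC u}T_{yu}^{-1}T_{y\cB}
\]
takes the same value at $x$ and at $\tilde x$. By the Schur complement formula, it is a block of the inverse of the matrix obtained from $I-G$ by deleting row $u$ and column $y$. It is thus a rational function of $(x,\theta')$, where $\theta'$ omits from $\theta$ the modules that leave $y$.

Set to zero the modules from $H$ to $A$. The reduced matrix becomes block triangular, and it is still generically invertible because of the walk within $H$. The function $S$ becomes the isolated response $M(x)$. By Lemma~\ref{lem:implicit}, $\partial S/\partial x$ therefore has generic rank $\nu$.

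It follows that the field $\mathbb{Q}(S,\theta')$ has transcendence degree $\nu+|\theta'|$. It is contained in $\mathbb{Q}(\tilde x,\theta')$, which has that many generators. Hence $\tilde x$ is algebraic over $\mathbb{Q}(S,\theta')$, and so over $\mathbb{Q}(x,\theta')$.

Let $y\to i$ be an edge. The derivation $\partial/\partial G_{iy}$ of $\mathbb{Q}(x,\theta)$ vanishes on $\mathbb{Q}(x,\theta')$. Its unique extension to the algebraic extension $\mathbb{Q}(x,\theta,\tilde x)$ therefore annihilates $\tilde x$. Applying it to $\tT_{\cY u}=T_{\cY u}$ gives
\[
\tT_{\cY i}\,\tT_{yu}=T_{\cY i}\,T_{yu}.
\]
Since $\tT_{yu}=T_{yu}\neq0$, we get $\tT_{\cY i}=T_{\cY i}$. Column $y$ of $T=I+TG$, and of its counterpart for $\tT$, now gives $\tT_{\cY y}=T_{\cY y}$. This proves the claim.

Let $h_0\to\dots\to h_k$ be a walk within $H$ from $\cU$ to $\cY$, and suppose that $h_\ell\in\cU$. The claim for $(h_\ell,h_k)$ adds $h_\ell$ and its in-neighbors to $\cY$. The claim for $(h_\ell,h_\ell)$ then adds the out-neighbors of $h_\ell$ to $\cU$, including $h_{\ell+1}$ if $\ell<k$. By induction, if $(\cB\cup U,\cC\cup Y)$ is matched, then so is $(\cB\cup U\cup Z^+,\cC\cup Y\cup Z^-)$.

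Consider now all complex points $(x,\theta)$ at which this implication fails for some $\tilde x$. By Chevalley's theorem they form a constructible set defined over $\mathbb{Q}$. This set contains no point with algebraically independent coordinates, so a nonzero polynomial $\Phi$ vanishes on it.

We return to transfer functions. For almost all $\theta$, and then for almost all $G_A$, we have $\Phi(G_A(z),\theta(z))\ne0$ at all but finitely many $z$. A competitor with the same data for $(\cB\cup U,\cC\cup Y)$ then has the same data for the enlarged EMP, and Theorem~\ref{thm:main} gives $\tG_A=G_A$.

In the strongly connected case $Z=H$, and every return walk satisfies (S1) for the enlarged pair.
\end{proof}

If some return walk has distinct ends, neither of the two signals can be omitted, by Proposition~\ref{prop:quad} and its dual.

For unknown surroundings, the bound of Corollary~\ref{cor:cost} persists for generic modules when each port is used in one direction only and the signals are added at outer nodes.

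\begin{theorem}\label{thm:lower}
Assume that all outer edges are unknown and that no port has both an incoming and an outgoing outer edge. If $U,Y\subseteq H$ and $(U,Y)$ preserves validity at almost all $\theta$, then $|U|\ge\kappa$ and $|Y|\ge\kappa$.
\end{theorem}
\begin{proof}
By duality it suffices to treat $U$. Suppose that $|U|<\kappa$. Let $P$ be the set of ports with an outgoing outer edge, and $O$ the set of outer nodes with an edge into a port. Put $X_1=R_{OU}$ and $X_2=R_{OH}G_{HP}$. Then $[X_1\ X_2]$ is the transfer matrix from $U\cup P$ to $O$ in the surroundings. Take a static $\theta$ at which the ranks of $X_1$ and of $[X_1\ X_2]$ are given by vertex-disjoint paths.

Suppose that both ranks equal $\rho$. By Menger's theorem, some $\rho$ nodes meet all paths from $U\cup P$ to $O$. There are $\rho$ disjoint paths from $U$ to $O$. They lie in $H$ and each contains one of these nodes, so all these nodes lie in $H$. They meet every return walk, whence $\kappa\le\rho\le|U|$, a contradiction. So there is a real row vector $\varphi$ with $\varphi X_1=0$ and $\varphi X_2\neq0$.

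Take as subnetwork the star with an edge from each port to a new node $t$, and let $a$ be the row of its static nonzero modules. The EMP $(\Pi,\{t\})$ is valid in isolation, its data being $a$. Restrict $K,L,N$ to the ports. By the assumption on the ports, $K^2$, $KL$, $NK$ and $NL$ vanish. The embedded data are therefore
\[
a+aK,\qquad aL,\qquad N,\qquad J .
\]
For each node of $O$, change one module from that node to a port, so that $aG_{\Pi O}$ increases by $\varphi$. These edges lie on no cycle, so well-posedness is kept. The matrices $N$, $J$ and $aL$ are unchanged, and the entries of $aK$ on $P$ increase by $\varphi X_2$. Now subtract $\varphi X_2$ from the entries of $a$ on $P$. This affects neither $aK$ nor $aL$, so it restores the data with a different $G_A$. Hence validity is not preserved at almost every static $\theta$.
\end{proof}

\section{Conclusion}

Knowing the return paths is not enough for a valid EMP to remain valid after embedding, whereas shielding them is. Shielding is the exact condition when no outer node is excited or measured. It is also exact for a guarantee at all values of the outer modules, as long as the return walks that mix known and unknown edges repeat no node.

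Two cases with signals at outer nodes remain open. One is the exact condition when such mixed walks do repeat nodes. The other is the exact condition for generic outer modules, for which Theorems~\ref{thm:two} and~\ref{thm:lower} give a sufficient condition and a lower bound.

\begin{thebibliography}{99}

\bibitem{vdh} P.~M.~J. Van den Hof, A.~Dankers, P.~S.~C. Heuberger, and X.~Bombois, ``Identification of dynamic models in complex networks with prediction error methods: Basic methods for consistent module estimates,'' \emph{Automatica}, vol.~49, no.~10, pp.~2994--3006, 2013.

\bibitem{hgb} J.~M. Hendrickx, M.~Gevers, and A.~S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~6, pp.~2240--2253, 2019.

\bibitem{bgh} A.~S. Bazanella, M.~Gevers, and J.~M. Hendrickx, ``Network identification with partial excitation and measurement,'' in \emph{Proc. 58th IEEE Conf. Decision and Control}, 2019.

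\bibitem{loops} E.~Mapurunga, M.~Gevers, and A.~S. Bazanella, ``Necessary and sufficient conditions for the identifiability of isolated loops,'' \emph{IEEE Control Syst. Lett.}, vol.~6, pp.~2276--2281, 2022.

\bibitem{mgb} E.~Mapurunga, M.~Gevers, and A.~S. Bazanella, ``Extending identifiability results from isolated networks to embedded networks,'' arXiv:2402.14144, 2024. Statements and numbering refer to the arXiv text.

\bibitem{dankers} A.~Dankers, P.~M.~J. Van den Hof, X.~Bombois, and P.~S.~C. Heuberger, ``Identification of dynamic models in complex networks with prediction error methods: Predictor input selection,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~4, pp.~937--952, 2016.

\bibitem{shi} S.~Shi, X.~Cheng, and P.~M.~J. Van den Hof, ``Single module identifiability in linear dynamic networks with partial excitation and measurement,'' arXiv:2012.11414, 2020.

\bibitem{hma} A.~Hansson, J.~V. Galv\~ao da Mata, and M.~S. Andersen, ``Informativity and identifiability for identification of networks of dynamical systems,'' arXiv:2602.20107, 2026.

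\bibitem{mha} J.~V. Galv\~ao da Mata, A.~Hansson, and M.~S. Andersen, ``Prediction error method for identification of subnetworks of dynamical systems,'' arXiv:2610.06554, 2026.

\bibitem{legat} A.~Legat and J.~M. Hendrickx, ``Local network identifiability with partial excitation and measurement,'' in \emph{Proc. 59th IEEE Conf. Decision and Control}, 2020, pp.~4342--4347.

\bibitem{hansson} A.~Hansson, ``Generic local identifiability does not imply generic global identifiability in linear dynamic networks,'' arXiv:2610.18228, 2026.

\bibitem{lebon} L.~C.~G. Lebon and C.~Altafini, ``Geometric control theory over networks: Minimal node cardinality disturbance decoupling problems,'' arXiv:2510.16689, 2025.

\end{thebibliography}

\end{document}
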